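# A short proof of Gaussian recovery in polychromatic tomography: A single-slab approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lou, Verchand, Fridovich-Keil and Pananjady showed that the extragradient method recovers a structured signal from noisy polychromatic tomographic data with Gaussian measurement vectors, once the sample size exceeds a constant times a squared Gaussian width. Their proof rests on the convex Gaussian min-max theorem and a detailed study of the resulting auxiliary problem. We give a short proof that needs neither. We keep only the measurement vectors lying in one slab, apply a scalar inequality to each, and sum using an elementary $\ell_1$ estimate. The argument also removes one of the two sample size conditions and improves the dependence on the signal strength.

## 1 Introduction and methodology

In computed tomography (CT), a ray loses intensity exponentially as it crosses an object, at a rate that depends on its wavelength. The measurements are therefore a saturating nonlinear function of linear projections of the signal. Lou et al. [1] recover the signal by solving a monotone variational inequality.

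Their principal probabilistic result, [1, Theorem 3], concerns Gaussian measurements and accounts for most of their proofs. This is the theorem we reprove. Their two deterministic theorems follow along the way.

### 1.1 Formal model and approach

The signal $x_\star$ belongs to a known closed convex set $X\subseteq\mathbb R^d$. The data $(a_i,y_i)_{i=1}^n$ obey
$$
\mathbb E[y_i\mid a_i]=\bar I\,h(\langle a_i,x_\star\rangle),\qquad h(t)=\sum_{j=1}^W s_je^{-\mu_j\max(t,0)},
$$
where $\bar I,s_j,\mu_j>0$ and $\sum_js_j=1$. Define
$$
F(x)=\frac1n\sum_{i=1}^n\big[y_i-\bar I\,h(\langle a_i,x\rangle)\big]a_i,\qquad 
\mathsf{Err}=\sup_{x\ne x'\in X}\frac{\langle F(x_\star),x-x'\rangle}{\|x-x'\|}.
$$
The EXACT algorithm of [1] is the extragradient method [5] with step size $\eta$:
$$
x_{t+1/2}=\mathcal P_X\big(x_t-\eta F(x_t)\big),\qquad x_{t+1}=\mathcal P_X\big(x_t-\eta F(x_{t+1/2})\big).\tag{1}
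$$
Here $\mathcal P_X$ is the Euclidean projection onto $X$. The difficulty in analyzing (1) is to find $\nu>0$ such that
$$
\langle F(x)-F(x_\star),x-x_\star\rangle\ge\nu\|x-x_\star\|^2\quad\text{for all }x\in X.\tag{2}
$$
With $\Delta=x-x_\star$, the left side of (2) equals
$$
\frac{\bar I}{n}\sum_{i=1}^n\big[h(\langle a_i,x_\star\rangle)-h(\langle a_i,x_\star\rangle+\langle a_i,\Delta\rangle)\big]\langle a_i,\Delta\rangle.\tag{3}
$$
Since $h$ is nonincreasing, every term is nonnegative, and we may discard any of them. We keep those for which $\langle a_i,x_\star\rangle$ lies in one short positive interval. This selection is independent of the components of the $a_i$ orthogonal to $x_\star$, which therefore remain Gaussian.

### 1.2 Additional notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb B(R;x)$ for the ball of radius $R$ about $x$, and $\wedge,\vee$ for minimum and maximum. The matrix $A$ has rows $a_i$. Set
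$$
m(t)=\sum_{j=1}^W s_j\mu_je^{-\mu_jt}\quad(t\ge0),\qquad S=m(0).
$$
Then $m$ is decreasing, $h'=-m$ on $(0,\infty)$, and $h$ is $S$-Lipschitz. Applying $h$ entrywise, we have $F(x)-F(x')=\frac{\bar I}{n}A^\top[h(Ax')-h(Ax)]$. Hence
$$
F\text{ is Lipschitz on }\mathbb R^d\text{ with constant }\bar IS\|A\|^2/n.\tag{4}
$$

### 1.3 Contributions and comparison to related work

1. **A direct proof of (2).** In [1], the Gaussian min-max theorem turns (2) into an auxiliary problem, which is dualized and minimized coordinatewise. The optimal multiplier is then located uniformly over two parameters, and six families of truncated Gaussian sums are controlled. To our knowledge this is the only earlier proof. We replace it with one scalar inequality and one $\ell_1$ estimate.

2. **An explicit and stronger bound.** Our value of $\nu$ involves no fixed-point equation. A short calculation (Lemma 1) shows that it dominates the implicit value in [1], up to a universal constant.

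The model, the algorithm, the reduction to (2), and the splitting of $a_i$ along $x_\star$ are taken from [1]. The Gaussian CT model originates in [2] and was studied further in [3]. The recent work [4] treats injectivity and hardness for several materials.

Our ingredients also have precedents. Retaining only well-behaved terms of a nonnegative sum is the principle behind the small-ball method [8] and restricted strong convexity for generalized linear models [9]. A population version for single neurons appears in [10]. For logistic regression, [11] obtains curvature from samples nearly orthogonal to the signal, with sample size linear in the signal strength. Lemma 2 is the argument of Plan and Vershynin [7, Lemma 2.1] with one deterministic column added. The proof of Theorem 1 is the usual extragradient calculation [1, 5, 6].

## 2 Theoretical results

We start with the deterministic guarantee.

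**Theorem 1.** *Suppose that $F$ is $L$-Lipschitz on $X\cup\{x_1\}$, that (2) holds with $\nu>0$, and that $\eta>0$ satisfies $\eta^2L^2+\eta\nu\le1$. Then the iterates (1) satisfy*
$$
\|x_{t+1}-x_\star\|\le\Big(1-\frac{\eta\nu}{2}\Big)^{t/2}\|x_1-x_\star\|+\frac{\sqrt2\,\mathsf{Err}}{\nu}\qquad\text{for all }t\ge0.
$$

Since $\nu\le L$, the choice $\eta=1/(4L)$ is allowed, and it gives [1, Theorem 1].

### 2.1 Positive measurements

Suppose that the $a_i$ and all points of a bounded set $X$ have nonnegative entries. Then every $\langle a_i,x\rangle$ lies in $[0,H]$, where $H=\max_{i,\,x\in X}\langle a_i,x\rangle$. On this interval $h$ has slope at most $-m(H)$. By (3), condition (2) holds with
$$
\nu=\bar I\,m(H)\,\lambda_{\min},\qquad \lambda_{\min}=\inf_{0\ne v\in X-X}\frac{\|Av\|^2}{n\|v\|^2}.
$$
Together with (4) and Theorem 1, this gives [1, Theorem 2]. Here the restricted eigenvalue is read as a Rayleigh quotient, as it is in the original proof.

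### 2.2 Gaussian measurements

Let $r=\|x_\star\|>0$ and $u=x_\star/r$, and let $P^\perp=I_d-uu^\top$.

**Assumption 1.** The vectors $a_i$ are i.i.d. $\mathcal N(0,I_d)$, and $X\subseteq\mathbb B(4r;x_\star)$.

The guarantee involves three quantities from [1]. The first two are
$$
w=\mathbb E\sup_{x\in X,\ P^\perp x\ne0}\frac{\langle P^\perp x,g\rangle}{\|P^\perp x\|},\qquad
\rho=\Big(\sum_{j=1}^W\frac{s_j\mu_j}{(\mu_jr)^4\vee1}\Big)^{-1},
$$
where $g\sim\mathcal N(0,I_d)$. The width $w$ is called $\overline\omega(x_\star,X)$ in [1]. We assume $w\ge1$ throughout, since otherwise the probability bound in [1, Theorem 3] is vacuous.

The third quantity is the solution $\gamma_\star>0$ of
$$
\mathbb E\Big[\Big(\frac{m(6rG)}{m(6rG)+\gamma_\star}\Big)^2q(G)\,\mathbf 1\{G>0\}\Big]=\frac{16w^2}{n},\qquad q(s)=\int_{-s/4}^{s/4}\frac{t^2e^{-t^2/2}}{\sqrt{2\pi}}\,dt,\tag{5}
$$
where $G\sim\mathcal N(0,1)$. As a function of $\gamma_\star$, the left side decreases continuously and strictly from a positive universal constant to zero. So the solution exists and is unique once $n/w^2$ exceeds a universal constant. Put
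$$
\Lambda=\frac{\gamma_\star+S}{\gamma_\star}\,\rho .
$$

**Theorem 2 (main theorem).** *There are universal constants $C,C_1,C_2>0$ with the following property. Let Assumption 1 hold and let $n\ge Cw^2$. With probability at least $1-2e^{-2w^2}-e^{-d}$, for every step size*
$$
0<\eta\le\frac{n}{10\,\bar IS\,(n+d)},\tag{6}
$$
*every $x_1\in\mathbb R^d$ and every $\epsilon>0$, the iterates (1) satisfy*
$$
\|x_{t+1}-x_\star\|\le\epsilon+C_2\Lambda\,\frac{\mathsf{Err}}{\bar I}\qquad\text{whenever}\qquad t\ge\frac{C_1\Lambda}{\eta\bar I}\log\frac{\|x_1-x_\star\|}{\epsilon}.
$$

To recover [1, Theorem 3], take
$$
\eta=\frac{n}{40\bar IS(n+d)},\qquad\text{so that}\qquad\frac1{\eta\bar I}=40\,S\,\frac{n+d}{n}.
$$
The statement in [1] is weaker in four respects:

- It has the square of $(\gamma_\star+S)/\gamma_\star$ in both bounds.
- It also assumes $\sqrt{\log(n)/n}\le c/(S\rho)$.
- It requires $x_1\in\mathbb B(4r;x_\star)$.
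- Its failure probability is $16e^{-w^2/64}+12n^{-10}+2e^{-d}$.

Two misprints in that statement deserve comment. First, its step size is printed as $(n+d)/(40\bar ISn)$, whereas its proof uses the value $1/(4L)$ displayed above. Condition (6) covers the printed value too when $d\le n$. For $d\gg n$ the printed value can prevent convergence (Appendix A). Second, it states the bound for $x_t$, although its proof bounds $x_{t+1}$. For every $t\ge2$, that is, once a step has been taken, the shift is absorbed by doubling $C_1$.

## 3 Proofs

We use four textbook facts; see [12, 13] for (F1)–(F3) and [14, Theorem II.13] for (F4).

- **(F1) Chernoff bound.** A binomial variable $k$ satisfies $\Pr\{k<\mathbb Ek/2\}\le e^{-\mathbb Ek/8}$.
- **(F2) Gaussian concentration.** An $\ell$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\Pr\{f>\mathbb Ef+\ell\sigma\}\le e^{-\sigma^2/2}$ for $\sigma\ge0$.
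- **(F3) Symmetrization and contraction.** Let $Z_i(\theta)$ be independent continuous processes on a subset of Euclidean space, with $\mathbb E\sup_\theta|Z_i(\theta)|<\infty$. Let $\varepsilon_i$ be independent uniform signs. Then
$$
\mathbb E\sup_\theta\sum_i\big(\mathbb E|Z_i(\theta)|-|Z_i(\theta)|\big)\le2\,\mathbb E\sup_\theta\sum_i\varepsilon_i|Z_i(\theta)|\le2\,\mathbb E\sup_\theta\sum_i\varepsilon_iZ_i(\theta).
$$
- **(F4) Operator norm.** A standard Gaussian $n\times d$ matrix satisfies $\Pr\{\|A\|>\sqrt n+\sqrt d+\sigma\}\le e^{-\sigma^2/2}$ for $\sigma\ge0$.

### 3.1 Proof of Theorem 1

Write $x=x_t$, $z=x_{t+1/2}$ and $x^+=x_{t+1}$. If $p=\mathcal P_X(x-\eta f)$ and $p'\in X$, optimality of the projection gives
$$
2\eta\langle f,p-p'\rangle\le2\langle x-p,p-p'\rangle=\|x-p'\|^2-\|x-p\|^2-\|p-p'\|^2 .
$$
Add the instances $(f,p,p')=(F(z),x^+,x_\star)$ and $(F(x),z,x^+)$ to get
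$$
\begin{aligned}
\|x^+-x_\star\|^2\le{}&\|x-x_\star\|^2-\|x-z\|^2-\|z-x^+\|^2\\
&-2\eta\langle F(z),z-x_\star\rangle+2\eta\langle F(z)-F(x),z-x^+\rangle .
\end{aligned}
$$
The last term is at most $\eta^2L^2\|x-z\|^2+\|z-x^+\|^2$. By (2) and the definition of $\mathsf{Err}$,
$$
2\langle F(z),z-x_\star\rangle\ge2\nu\|z-x_\star\|^2-2\,\mathsf{Err}\,\|z-x_\star\|\ge\nu\|z-x_\star\|^2-\mathsf{Err}^2/\nu .
$$
Since $1-\eta^2L^2\ge\eta\nu$ and $\|x-z\|^2+\|z-x_\star\|^2\ge\frac12\|x-x_\star\|^2$, we obtain
$$
\|x^+-x_\star\|^2\le(1-\eta\nu/2)\|x-x_\star\|^2+\eta\,\mathsf{Err}^2/\nu .
$$
Iterating this bound and taking square roots proves the theorem. ∎

### 3.2 Proof of Theorem 2

Let $K=4\cdot10^5$ and $\Phi(\tau)=\tau^3m(3r\tau)$. The following proposition is the core of the argument.

**Proposition 1.** *Let Assumption 1 hold and fix $\tau\in[Kw^2/n,\,1]$. With probability at least $1-2e^{-2w^2}$, condition (2) holds with $\nu=\bar I\,\Phi(\tau)/640$.*

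The next lemma, proved in Appendix B.1, only translates this bound into the notation of [1].

**Lemma 1.** *If $n\ge K^{3/2}w^2$ and $\gamma_\star>0$ solves (5), then $M:=\max_{Kw^2/n\le\tau\le1}\Phi(\tau)\ge1/(81\Lambda)$.*

Apply Proposition 1 at a maximizer $\tau$, which is deterministic. This gives (2) with
$$
\nu=\frac{\bar IM}{640}\ge\frac{\bar I}{640\cdot81\,\Lambda}.
$$
By (F4) with $\sigma=\sqrt{2d}$ and Cauchy–Schwarz, with probability at least $1-e^{-d}$,
$$
\|A\|^2\le\big(\sqrt n+(1+\sqrt2)\sqrt d\big)^2\le7(n+d).
$$
So by (4) we may take $L=7\bar IS(n+d)/n$.

Condition (6) and the bound $M\le S$ give $\eta L\le0.7$ and $\eta\nu\le1/6400$. Theorem 1 therefore applies, and
$$
\|x_{t+1}-x_\star\|\le e^{-\eta\nu t/4}\|x_1-x_\star\|+\sqrt2\,\mathsf{Err}/\nu .
$$
Substituting the lower bound on $\nu$ finishes the proof. ∎

#### 3.2.1 Proof of Proposition 1

We need one uniform estimate, proved in Appendix B.2. Let $V=\{\beta P^\perp x:\beta\ge0,\ x\in X\}$.

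**Lemma 2.** *Let $k\ge10^4w^2$, fix $c_1,\dots,c_k\in[1,2]$, and let $b_1,\dots,b_k$ be i.i.d. $\mathcal N(0,I_d)$. With probability at least $1-e^{-2w^2}$,*
$$
\sum_{i=1}^k|\alpha c_i+\langle b_i,v\rangle|\ge\frac k2\sqrt{\alpha^2+\|v\|^2}\qquad\text{for all }\alpha\in\mathbb R,\ v\in V.
$$

**Selecting the slab.** Write $a_i=G_iu+P^\perp b_i$, where the $G_i\sim\mathcal N(0,1)$ and $b_i\sim\mathcal N(0,I_d)$ are all independent. Let
$$
J=\{i:\tau\le G_i\le2\tau\},\qquad k=|J|.
$$
The normal density exceeds $1/20$ on $[0,2]$, so $\mathbb Ek\ge n\tau/20$. By (F1), we have $k\ge n\tau/40\ge10^4w^2$ except with probability $e^{-n\tau/160}\le e^{-2w^2}$.

Condition on any such $G_1,\dots,G_n$. For $x\in X$ and $\Delta=x-x_\star$, we have $P^\perp\Delta=P^\perp x\in V$ and
$$
\langle a_i,\Delta\rangle=\tau\langle u,\Delta\rangle\cdot\frac{G_i}{\tau}+\langle b_i,P^\perp\Delta\rangle .
$$
Apply Lemma 2 to the indices in $J$, with $c_i=G_i/\tau$. Except with probability $e^{-2w^2}$, simultaneously for all $x\in X$,
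$$
\sum_{i\in J}|\langle a_i,\Delta\rangle|\ge\frac k2\sqrt{\tau^2\langle u,\Delta\rangle^2+\|P^\perp\Delta\|^2}\ge\frac{k\tau}{2}\|\Delta\|.\tag{7}
$$

**A scalar inequality.** For $p\in[r\tau,2r\tau]$, $\lambda\in[0,r\tau]$ and $\xi\in\mathbb R$,
$$
[h(p)-h(p+\xi)]\,\xi\ge m(3r\tau)\,\lambda\,(|\xi|-\lambda).\tag{8}
$$
Indeed, the left side equals $|h(p)-h(p+\xi)|\,|\xi|\ge0$, which settles the case $|\xi|<\lambda$. If $|\xi|\ge\lambda$, the segment from $p$ to $p+\xi$ begins with a piece of length $\lambda$ inside $[0,3r\tau]$. There $h$ has slope at most $-m(3r\tau)$. Since $h$ is monotone, $|h(p)-h(p+\xi)|\ge m(3r\tau)\lambda$, and (8) follows.

**Summing over the slab.** Take $\lambda=\tau\|\Delta\|/4$, which is at most $r\tau$ by Assumption 1. Drop the terms of (3) outside $J$. To each remaining term apply (8) with $p=rG_i$ and $\xi=\langle a_i,\Delta\rangle$. The right side of (7) equals $2k\lambda$, so
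$$
\langle F(x)-F(x_\star),\Delta\rangle\ge\frac{\bar I}{n}\,m(3r\tau)\,\lambda\,(2k\lambda-k\lambda)\ge\frac{\bar I\,\tau^3m(3r\tau)}{640}\,\|\Delta\|^2 .
$$
This proves the proposition. ∎

## 4 Discussion

Proposition 1 expresses the trade-off between samples and iterations through the slab width $\tau$. The slab must contain on the order of $w^2$ measurements, but it must stay close enough to the origin that $h$ has not saturated.

Choosing $\tau$ directly can do better than passing through $\gamma_\star$. Consider the setting of [1, Table 1], where $W=1$, $\mu_1=1$ and $X=\mathbb B(4r;x_\star)$, and let $r\ge1$. The choice $\tau=1/r$ gives $\nu\gtrsim\bar I/r^3$ as soon as $n\gtrsim rd$. Noiseless recovery to accuracy $\epsilon$ then takes $O(r^3\log(5r/\epsilon))$ iterations. The corresponding bounds in [1] are $n\gtrsim r^4d\vee r^8\log r$ and $O(r^4\log(5r/\epsilon))$ iterations. We have made no attempt to optimize the universal constants.

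## Appendix A. Proof of the remark on the printed step size

This remark is not used elsewhere. Take noiseless data and $X=U\cap\mathbb B(r;x_\star)$, where $U\ni x_\star$ is a subspace of large fixed dimension. Then $w$ does not depend on $d$, so we may fix a large $n$ and the $\nu$ of Proposition 1 independently of $d$. For large $d$, the printed step $\eta=(n+d)/(40\bar ISn)$ satisfies $\eta\nu\ge2$.

Since $F(x_\star)=0$, condition (2) gives $\|\mathcal P_UF(z)\|\ge\nu\|z-x_\star\|$ on $X$. If $x,z\in X$ and $\|z-x_\star\|\ge\|x-x_\star\|$, it follows that
$$
\|\mathcal P_X(x-\eta F(z))-x_\star\|=r\wedge\|x-x_\star-\eta\mathcal P_UF(z)\|\ge\|x-x_\star\| .
$$
Apply this with $x=x_t$, first for $z=x_t$ and then for $z=x_{t+1/2}$. On the event of Proposition 1, the error started from any $x_1\in X$ never decreases. ∎

## Appendix B. Proofs of the auxiliary lemmas

### B.1 Proof of Lemma 1

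Put $\delta=w^2/n$ and $\tau_0=K\delta$. The hypothesis gives $\tau_0^3\le\delta\le1$.

Since $q(s)\le(s\wedge1)^3$, the integrand in (5) is at most $\tau_0^3\le\delta$ when $0<G<\tau_0$. When $G\ge\tau_0$, it is at most
$$
\frac{m(6rG)}{\gamma_\star}(G\wedge1)^3\le\frac{\Phi(G\wedge1)}{\gamma_\star}\le\frac M{\gamma_\star}.
$$
Thus $16\delta\le\delta+M/\gamma_\star$, and in particular $\delta\le M/\gamma_\star$.

It follows that $\Phi\le S\tau_0^3\le SM/\gamma_\star$ on $[0,\tau_0]$, while $\Phi\le M$ on $[\tau_0,1]$. With $\ell_j=1/(\mu_jr\vee1)$, we conclude that
$$
\frac{\gamma_\star+S}{\gamma_\star}\,M\ge\int_0^1\Phi(\tau)\,d\tau\ge\sum_{j=1}^Ws_j\mu_j\int_0^{\ell_j}e^{-3}\tau^3\,d\tau=\frac1{4e^3\rho}\ge\frac1{81\rho}.\qquad∎
$$

### B.2 Proof of Lemma 2

Denote the sum by $N(\alpha,v)$. By homogeneity we may restrict to
$$
\Theta=\{(\alpha,v)\in\mathbb R\times V:\alpha^2+\|v\|^2=1\}.
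$$
By the symmetry of $b_i$,
$$
\mathbb E|\alpha c_i+\langle b_i,v\rangle|=\mathbb E\big[|\alpha c_i|\vee|\langle b_i,v\rangle|\big]\ge|\alpha|\vee\sqrt{2/\pi}\,\|v\|\ge3/5,
$$
because either $|\alpha|\ge3/5$ or $\|v\|\ge4/5$. It therefore suffices to show that $D:=\sup_\Theta(\mathbb EN-N)\le k/10$.

The vector $\sum_i\varepsilon_ib_i$ has the law of $\sqrt k\,g$. So (F3) gives
$$
\mathbb ED\le2\,\mathbb E\Big|\sum_i\varepsilon_ic_i\Big|+2\sqrt k\;\mathbb E\sup_{v\in V,\ \|v\|\le1}\langle g,v\rangle\le4\sqrt k+2\sqrt k\,(w+1)\le8w\sqrt k .
$$
For the middle inequality, note that the supremum is the positive part of the variable whose mean defines $w$. The negative part of that variable is at most $|\langle g,v_0\rangle|$ for any fixed unit vector $v_0\in V$, and so has mean at most $1$.

By Cauchy–Schwarz, $D$ is a $\sqrt k$-Lipschitz function of $(b_1,\dots,b_k)$. Fact (F2) with $\sigma=2w$ now gives $D\le10w\sqrt k\le k/10$ with probability at least $1-e^{-2w^2}$. ∎
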